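\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{H}{loa}\floatname{algorithm}{Algorithm}
\newfloat{function}{H}{lofn}\floatname{function}{Function}
\setlist{itemsep=2pt,topsep=3pt,leftmargin=*}
\newtheorem{maintheorem}{Main theorem}[section]
\newtheorem{lemma}[maintheorem]{Lemma}
\newtheorem{corollary}[maintheorem]{Corollary}
\newtheorem{proposition}[maintheorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[maintheorem]{Definition}
\newtheorem{assumption}[maintheorem]{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
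\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\epsilon}

\title{\bfseries Instance-Optimal Oracle Complexity for Distributed\\
Stochastic Minimax Optimization with Stochastic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many stochastic oracle calls are needed to minimize the largest of $n$ convex client losses subject to $n$ stochastic constraints. Verifying a given solution takes about $\sum_j\sigma_j^2/\Delta_j^2$ samples, where $\Delta_j$ is the slack of the $j$-th function at that solution and $\sigma_j$ is its noise level. We show that finding a solution costs little more than verifying the easiest one. Our \emph{Slack-Adaptive Switching Gradient} method uses $\tO(n+\min\sum_j[\sigma_j^2/\Delta_j^2+\Delta_j^{-2/3}]+\eps^{-2})$ calls, where the minimum is over the $\eps$-solutions of the problem with constraints relaxed by $\eps/2$. The method knows none of the slacks. It needs only finite variance, and no Slater condition, bounded losses or client similarity. Conversely, every correct algorithm pays the least verification cost on every instance with Gaussian noise. The two bounds give instance optimality up to logarithms when the noise is of order one and there are no constraints or the multiplier is bounded. Without a multiplier bound, we show that a relaxation is unavoidable. We also determine the worst-case complexity at every noise level: it is $\tilde\Theta(n\sigma^2\eps^{-2}+n\eps^{-2/3}+\eps^{-2})$.
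\end{abstract}

\section{Introduction}

A federated model is often required to serve every client well and to respect a safety or fairness limit at each of them. \citet{luo} formalize this as
\begin{equation}\label{eq:problem}
\min_{w\in\Theta}\ F(w):=\max_{i\le n}f_i(w)\qquad\text{s.t.}\qquad G(w):=\max_{i\le n}g_i(w)\le0,
\end{equation}
where client $i$ can only sample values and subgradients of the convex functions $f_i$ and $g_i$. Without constraints, this is group distributionally robust optimization (group DRO). Their softmax-weighted switching method takes $\tO(\eps^{-4})$ samples from every client. Under partial participation, its guarantee needs an assumption on client similarity and retains an error that does not vanish with more rounds.

We ask what problem~\eqref{eq:problem} really costs, both in the worst case and on a given instance. Three obstacles stand in the way.

\paragraph{Most clients are not critical.}
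For group DRO with bounded losses, the minimax rate is $\tilde\Theta(n/\eps^2)$ \citep{soma,haghtalab,zhang}. This charges every client $\eps^{-2}$ samples, even one that is far from the worst. \citet{nguyen} reduce the cost when, at \emph{every} point of $\Theta$, a few clients are separated from the rest by a gap. One would like the cost to depend only on the gaps at a solution. But a client that is harmless there may be the worst client elsewhere, and different solutions can have very different gaps.

\paragraph{Noise and movement both force new queries.}
With exact oracles, the complexity of minimizing a maximum is $\tilde\Theta(n\eps^{-2/3}+\eps^{-2})$ \citep{carmon,asi}. The methods that attain it need function values accurate to about $\eps$. Obtaining these by batching multiplies the cost by $\sigma^2/\eps^2$. Bandit methods average the noise over iterations, but they pay $n/\eps^2$ for the movement of the iterate however small the noise is.

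\paragraph{Constraints can make the optimum unstable.}
Without a constraint qualification, a perturbation too small to detect can move the solution set far away. A guarantee for individual instances has to account for this.

\medskip
Appendix~\ref{app:related} reviews earlier work and the origins of the techniques we use.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Optimization at the Cost of Verification:} Our method competes with the solution that is cheapest to verify (Main theorem~\ref{thm:upper}). The bound is dimension-free and linear in $\ln\frac1\delta$. It holds at every participation rate, with no error floor.
\item \textbf{A Lower Bound on Every Instance:} Under Gaussian noise, no correct algorithm beats the cheapest verification cost by more than a constant factor, even if it is tuned to the instance (Main theorem~\ref{thm:lower}). Corollary~\ref{cor:instance} states when the two bounds match.
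\item \textbf{The Worst-Case Complexity:} We determine it up to logarithms, jointly in the number of clients, the accuracy and both noise levels (Main theorem~\ref{thm:minimax}). The known rates for exact oracles and for group DRO are its two extremes.
\item \textbf{A Gradient Step with Few Large Moves:} The analysis rests on a variant of projected gradient descent that keeps the usual regret bound and makes only $\tO(1/r^2)$ moves of length $r$ in our method, for all $r$ at once (Lemma~\ref{lem:path}). This lets the server revisit each client at its own rate.
\end{itemize}

\section{Problem Setup}\label{sec:setup}

\textbf{Problem Formulation.}
List the $N=2n$ functions as $h_i=f_i$ and $h_{n+i}=g_i$. If there are no constraints, omit the last $n$ indices throughout. An \emph{oracle call} $(j,w)$ returns a noisy value $\hat h_j(w)$ and a noisy subgradient $\hat\nabla h_j(w)$, using fresh randomness. An instance $P$ is \emph{feasible} if $G\le0$ somewhere on $\Theta$. In that case $w^*$ is a minimizer of \eqref{eq:problem} and $F^*=F(w^*)$.

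\begin{definition}[Correctness]
An \emph{$\eps$-solution} is a pair $(w,v)\in\Theta\times\mathbb R$ with $F(w)\le v\le F^*+\eps$ and $G(w)\le\eps$. An algorithm returns a pair or the symbol $\bot$. It is \emph{$\delta$-correct} if (a) on every feasible instance it returns an $\eps$-solution with probability at least $1-\delta$, and (b) on every instance it returns a pair with $F(w)>v$ or $G(w)>\eps$ with probability at most $\delta$.
\end{definition}

So the algorithm reports a model together with the worst-client loss that it vouches for.

\textbf{Instance Complexity.}
The \emph{slacks} of a point $w$ in a feasible instance are
\[
\Delta_i(w)=F^*+\eps-f_i(w),\qquad \Delta_{n+i}(w)=\eps-g_i(w).
\]
Call $w$ \emph{admissible} if all its slacks are positive. For example, all slacks of $w^*$ are at least $\eps$. Let $\sigma_j$ be the noise level of $\hat h_j$, let $L$ be the Lipschitz constant, and let $D$ bound the diameter of $\Theta$. Define
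\begin{equation}\label{eq:VH}
c_j(s)=\frac{\sigma_j^2}{s^2}+\Big(\frac{LD}{s}\Big)^{2/3},\qquad
V(P)=\inf_w\sum_{j=1}^N\frac{\sigma_j^2}{\Delta_j(w)^2},\qquad
H(P)=\inf_w\sum_{j=1}^Nc_j(\Delta_j(w)),
\end{equation}
with both infima over admissible points. The sum in $V(P)$ is the cost of checking a given $w$ by estimating each function to within its slack. The \emph{relaxed instance} $P'$ replaces every $g_i$ by $g_i-\eps/2$. Its optimal value is $F'\le F^*$, attained at $w'$. Without constraints, $P'=P$.

\textbf{Notations.}
Let $\sigma_g$ be the noise level of the subgradients. Put
\[
\Gamma^2=L^2+\sigma_g^2,\qquad \sigma_{\max}=\max_j\sigma_j,\qquad \Xi=2+\frac{\Gamma D+\sigma_{\max}}{\eps},\qquad \eps_0=\frac\eps{32}.
\]
The notation $\tO$ hides an absolute constant and a fixed power of $\ln(n\Xi)$. The number of oracle calls is $\cN$. For a positive vector $s$, let $C(s)=\sum_jc_j(s_j)$. Each $c_j$ is decreasing, and for $\theta\ge1$,
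\begin{equation}\label{eq:scale}
c_j(s/\theta)\le\theta^2c_j(s),\qquad c_j(\theta s)\le\theta^{-2/3}c_j(s).
\end{equation}
Vector inequalities are coordinatewise. To \emph{estimate} a value to a given accuracy and failure probability means to use the median of means (Lemma~\ref{lem:mom}).

\section{Algorithm}\label{sec:algo}

The method has three layers. The inner solver satisfies a list of tests with known tolerances. The middle layer uses it to enlarge the slacks of the clients that are expensive to verify. The outer layer searches for the optimal value. Only $\eps$, $\delta$ and the bounds $L,D,\sigma_j,\sigma_g$ need to be known.

\textbf{Anchored Gradient Step.}
Fix a step size $\eta$ and an integer $J$, and let $\cD(t)=\{q\ge0:2^q\text{ divides }t\}$. For $1\le t<2^J$, we take a projected step and then average it with earlier iterates at dyadic lags:
\begin{equation}\label{eq:step}
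\tilde w_t=\Pi_\Theta(w_{t-1}-\eta u_{t-1}),\qquad
w_t=\frac{J\tilde w_t+\sum_{q\in\cD(t)}w_{t-2^q}}{J+|\cD(t)|}.
\end{equation}
The averaging adds a negative multiple of
\[
Q_t=\sum_{t'=1}^t\sum_{q\in\cD(t')}\|w_{t'}-w_{t'-2^q}\|^2
\]
to the regret bound. In turn, $Q_t$ bounds the movement of the iterates at all scales.

\textbf{Switching with Hard and Soft Tests.}
A \emph{test} is a function $\phi_k=a_k(h_{j(k)}-\text{constant})$ with $a_k>0$. The solver receives $M=2N$ tests, each with a \emph{cap} $\pi_k$ on its weight. \emph{Hard} tests have $\pi_k=\infty$. The caps of the \emph{soft} tests sum to one, and a soft test is abandoned when its weight reaches its cap. Set
\begin{gather*}
\Lambda=40+4\ln M,\qquad A=68\Lambda,\qquad W=12A+1,\qquad \omega=2^{-11},\\
\nu_k=a_k\sigma_{j(k)},\qquad \ell_k=a_kLD,\qquad \gamma=\Gamma D\max_ka_k,\\
K_k=\max\Big\{\frac{3W\nu_k^2}{\omega},\ \ell_k^{2/3},\ 16(A+1)\Big\},\qquad r_k=\frac{K_kD}{32\ell_k},\\
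T=\Big\lceil\max\Big\{\max_kK_k,\ \frac{3W^2\gamma^2}{\omega^2}\Big\}\Big\rceil,\qquad
\eta=\frac{D^2}{\omega T},\qquad J=\lceil\log_2(2T+1)\rceil .
\end{gather*}

\begin{function}
\caption{\texttt{Solve}$((\phi_k,\pi_k)_{k\le M})$}
Choose $w_0\in\Theta$ and set every weight $p_k=\omega/M$. For $t=0,1,\dots$:
\begin{enumerate}
\item Let $U_t=\sum_kp_k+\frac WT\cdot(\text{number of alarm steps so far})+\frac{Q_t}{2\eta TJ}$. If $U_t\ge W$, or if more than $8\sum_kK_k$ polls have been made, return $\bot$. Otherwise, if $T$ weighted steps have been made, return the average $\bar w$ of the iterates at which they were made.
\item \emph{Refresh.} For each $k$ with $t=0$ or $\|w_t-w^{(k)}\|>r_k$, set $w^{(k)}=w_t$. Let $\tilde\phi_k$ be a new estimate of $\phi_k(w_t)$, with accuracy $K_k/32$ and failure probability $1/(16MT)$.
\item \emph{Alarm step.} If $\tilde\phi_k>K_k/8$ for some $k$, set $u_t=W\hat\nabla\phi_k(w_t)$ for one such $k$, set $\cA_t=\emptyset$, and go to line 5.
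\item \emph{Weighted step.} Let $\cA_t=\{k:|\tilde\phi_k|\le K_k/8,\ p_k<\pi_k\}$.
\begin{enumerate}
\item Pick $k\in\cA_t$ with probability $p_k/W$, and set $u_t=W\big(1+2\hat\phi_k(w_t)/K_k\big)\hat\nabla\phi_k(w_t)$, using two separate calls. With the remaining probability set $u_t=0$.
\item \emph{Poll} each $k\in\cA_t$ independently with probability $K_k/T$. A poll draws a new $\hat\phi_k(w_t)$, lets $\xi$ be $\hat\phi_k(w_t)/K_k$ clipped to $[-\frac12,\frac12]$, and sets $p_k\gets p_k/(1-\xi)$.
\end{enumerate}
\item Compute $w_{t+1}$ by \eqref{eq:step}.
\end{enumerate}
\end{function}

Test $k$ is polled about $K_k$ times and refreshed $\tO(1+\ell_k^2/K_k^2)$ times. Balancing these counts gives the exponent $2/3$. The factor $1+2\hat\phi_k/K_k$ cancels the second-order term of the weight update. As a result, the polling rate has to cover only the noise variance of $\phi_k$ and not its squared range.

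\textbf{Learning the Slacks.}
A \emph{state} is a tuple $(w,v,e,s)$ with $w\in\Theta$, thresholds $v,e\in\mathbb R$ and $s\in(0,\infty)^N$. Let $b(v,e)$ have its first $n$ entries equal to $v$ and the others equal to $e$. The state is \emph{valid} if $h(w)\le b(v,e)-s$. Raising a threshold preserves validity. The next function moves the thresholds halfway to a target. Its hard tests preserve a fraction of every slack. Its soft tests ask for much larger slacks, with priority given to the expensive functions.

\begin{function}
\caption{\texttt{Move} from the state $(w,v,e,s)$ toward $(v',e')$, with failure probability $\delta_1$}
\begin{enumerate}
\item Put $(\bar v,\bar e)=\big(\frac{v+v'}2,\frac{e+e'}2\big)$, $\bar b=b(\bar v,\bar e)$ and $\tilde s_j=s_j+\eps_0$. For every $j$, form two tests:
\[
\text{hard: }\ \frac{8\Lambda}{\tilde s_j}\Big(h_j-\bar b_j+\frac{\tilde s_j}2\Big),\qquad\quad
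\text{soft: }\ \frac{8\Lambda}{\tilde s_j}\big(h_j-\bar b_j+9\tilde s_j\big)\ \text{ with cap }\frac{c_j(\tilde s_j)}{C(\tilde s)}.
\]
\item Run \texttt{Solve} independently $R_1=\lceil\log_2(2/\delta_1)\rceil$ times. For each returned $\bar w$, compute estimates $\tilde h_j$ of all $h_j(\bar w)$, with accuracy $\tilde s_j/16$ and failure probability $\delta_1/(2NR_1)$ each. Put $s_j^+=\bar b_j-\tilde h_j-\tilde s_j/16$. Keep $(\bar w,\bar v,\bar e,s^+)$ if $s^+\ge\tilde s/4$.
\item Replace the state by the kept state with the least $C(s^+)$. If none was kept, report failure and leave the state unchanged.
\end{enumerate}
\end{function}

\textbf{Search for the Optimal Value.}
Let $\varrho=LD+\sigma_{\max}+\eps$, and set
\[
I=\Big\lceil\log_2\frac{16\varrho}\eps\Big\rceil+6\Big\lceil6\ln\frac{4\varrho}\eps\Big\rceil,\qquad
\delta_1=\frac1{16\Xi^2(I+1)},\qquad R=4\Big\lceil64\ln\frac{4\Xi^2}\delta\Big\rceil.
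\]

\begin{algorithm}
\caption{\emph{Slack-Adaptive Switching Gradient}}\label{alg:main}
Make $R$ independent runs of lines 1--3, and then execute line 4. A run \emph{fails} and ends if a \texttt{Move} in line 2 or 3(c) fails.
\begin{enumerate}
\item Choose $w\in\Theta$. Estimate each $f_i(w)$ with accuracy $\varrho$ and failure probability $\delta_1/n$, and let $\tilde F$ be the largest estimate. Set $v=\tilde F+2\varrho$, $\underline v=\tilde F-2\varrho$, $e=2\varrho$, and $s_j=\varrho$ for all $j$.
\item \texttt{Move} toward $(v,5\eps/8)$ a total of $\lceil\log_2(16\varrho/\eps)\rceil$ times. Then raise $e$ to $3\eps/4$.
\item While $v-\underline v>\eps$:
\begin{enumerate}
\item Put $v_{\rm mid}=(v+\underline v)/2$ and $v^+=(v+v_{\rm mid})/2+3\eps_0$. \texttt{Move} toward $(v_{\rm mid}+\eps_0,\eps_0)$.
\item If this fails, set $\underline v=v_{\rm mid}$.
\item Otherwise raise $(v,e)$ to $(v^+,3\eps/4)$, and \texttt{Move} toward $(v^+,3\eps/4)$ five times.
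\end{enumerate}
\item Assign $v=C(s)=\infty$ to failed runs. Among all $R$ runs, mark the $R/4$ with the largest $v$ and the $R/4$ with the largest $C(s)$. Repeat up to $R$ times: pick an unmarked run uniformly at random; unless it failed, estimate each $h_j(w)$ with accuracy $s_j/2$ and failure probability $\delta/(4RN)$; return $(w,v)$ if the estimates are at most $b(v,e)-s/2$. If no attempt succeeds, return $\bot$.
\end{enumerate}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

\begin{table}[t]
\centering\small
\caption{Total oracle calls up to logarithms, with $LD$ and $\Gamma D$ of order one and $\sigma_j=\sigma\le1$. In the third row, at most $\beta$ clients dominate the others by a gap $\lambda$, and $d$ is the dimension.}\label{tab}
\medskip
\begin{tabular}{@{}lcll@{}}
\toprule
Method & Constraints & Condition & Oracle calls\\
\midrule
\citealp{luo} & yes & full participation & $n\sigma^2\eps^{-4}+n\eps^{-2}$\\
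\citealp{soma} & no & losses in $[0,1]$ & $n\eps^{-2}$\\
\citealp{nguyen} & no & gap at every point & $\beta\eps^{-2}+n\min\{d\lambda^{-2},\sqrt\beta\,\lambda^{-3}\eps^{-1}\}$\\
\citealp{asi} & no & exact oracle & $n\eps^{-2/3}+\eps^{-2}$\\
\midrule
Main theorem~\ref{thm:upper} & yes & each instance & $n+H(P')+\eps^{-2}$\\
Main theorem~\ref{thm:minimax} & yes & worst case, tight & $n\sigma^2\eps^{-2}+n\eps^{-2/3}+\eps^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

We give the upper bound first, then the lower bound for individual instances, and finally the worst-case rate. Table~\ref{tab} compares them with earlier results. All instances satisfy the following two assumptions, and $\delta\in(0,1/16]$ throughout.

\begin{assumption}[Convexity, Lipschitz continuity and diameter]\label{as:1}
The set $\Theta\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. Every $h_j$ is convex and $L$-Lipschitz on $\Theta$. Here $L,D>0$.
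\end{assumption}

\begin{assumption}[Finite variance]\label{as:2}
The value $\hat h_j(w)$ has mean $h_j(w)$ and variance at most $\sigma_j^2$. The mean of $\hat\nabla h_j(w)$ is a subgradient $\nabla h_j(w)$ of norm at most $L$, and $\E\|\hat\nabla h_j(w)-\nabla h_j(w)\|^2\le\sigma_g^2$.
\end{assumption}

The sub-Gaussian noise assumptions of \citet{luo} imply these variance bounds.

\paragraph{Upper bound for every instance.}

\begin{maintheorem}[Guarantee of Algorithm~\ref{alg:main}]\label{thm:upper}
For every $\eps>0$, Algorithm~\ref{alg:main} is $\delta$-correct. On every feasible instance $P$,
\[
\E\,\cN=\tO\left(\Big[n+H(P')+\frac{\Gamma^2D^2}{\eps^2}\Big]\ln\frac1\delta\right).
\]
Only $\tO(\Xi^2\ln\frac1\delta)$ of the calls use the subgradient.
\end{maintheorem}

\begin{remark}[Few critical clients]
Consider group DRO in the normalization of Table~\ref{tab}. Suppose that at \emph{one} minimizer, all but $\beta$ clients have loss at most $F^*-\lambda$, where $\lambda\le1$. For fixed $\delta$, the bound is then $\tO(\beta/\eps^2+n/\lambda^2)$, simultaneously for all such pairs $(\beta,\lambda)$. Compared with \citet{nguyen}, this removes the dimension factor and needs the gap at a single point.
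\end{remark}

\begin{remark}[Partial participation]
Suppose that each round offers a uniformly random set of $m\ge1$ clients. The calls of Algorithm~\ref{alg:main} fall into $\tO(\Xi^2\ln\frac1\delta)$ non-adaptive batches: two per iteration of \texttt{Solve}, and one for each other group of estimates. The server can hold a batch until every client involved has appeared. By the coupon collector bound, this takes $\cO(\frac nm\ln 2n)$ rounds in expectation. The output and the number of oracle calls are unchanged. Hence the theorem holds for every $m$, with no stochastic superiority assumption and no residual sampling error.
\end{remark}

\paragraph{Lower bound for every instance.}
Call an instance \emph{Gaussian} if $\hat h_j(w)-h_j(w)$ is normal with variance $\sigma_j^2>0$ and is independent of the returned subgradient.

\begin{maintheorem}[Verification cannot be avoided]\label{thm:lower}
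On every feasible Gaussian instance $P$, every $\delta$-correct algorithm satisfies
\[
\E\,\cN\ \ge\ \max\Big\{\frac N3,\ \frac{V(P)}{10}\ln\frac1\delta\Big\}.
\]
\end{maintheorem}

To compare the two theorems, let $\mu=(F^*-F')/\eps$. We have $\mu=0$ if there are no constraints or if the objective is constant. If the constraint $G\le0$ has a Lagrange multiplier $\lambda^*$, then $F^*\le F(w')+\lambda^*G(w')$, so $\mu\le\lambda^*/2$.

\begin{corollary}[Instance optimality]\label{cor:instance}
Suppose that $\Gamma D=\cO(\min_j\sigma_j)$. Then on every feasible instance Algorithm~\ref{alg:main} satisfies
\[
\E\,\cN=\tO\big([n+V(P')]\ln\tfrac1\delta\big),\qquad\text{and}\qquad V(P')\le(1+\mu)^2\,V(P).
\]
In particular, fix $\delta$. On every feasible Gaussian instance with $\mu=\cO(1)$, its expected cost is at most a polylogarithmic factor times that of any $\delta$-correct algorithm on the same instance.
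\end{corollary}

When $\mu$ is unbounded, no algorithm attains Main theorem~\ref{thm:upper} with $P$ in place of $P'$. We prove this in Proposition~\ref{prop:relax}.

\paragraph{Worst-case complexity.}

\begin{maintheorem}[Minimax oracle complexity]\label{thm:minimax}
Let $n\ge2$, $\delta=1/16$, $\sigma_j=\sigma\ge0$ for all $j$, and $\eps\le cLD$, where $c>0$ is a small absolute constant. The least worst-case expected number of calls of a $\delta$-correct algorithm, over feasible instances in all dimensions, is
\[
\tilde\Theta\left(\frac{n\sigma^2}{\eps^2}+n\Big(\frac{LD}{\eps}\Big)^{2/3}+\frac{(L^2+\sigma_g^2)D^2}{\eps^2}\right).
\]
The lower bound holds even without constraints and even if $v$ need not be reported.
\end{maintheorem}

\begin{remark}
The new part is the upper bound, in which the three costs add. The lower bound combines the theorem of \citet{carmon} with two standard constructions.
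\end{remark}

\begin{center}
\fbox{\parbox{0.94\linewidth}{\textbf{Cost Decomposition.} For any admissible point of $P'$ with slacks $\Delta_j$, the number of calls is at most, up to logarithms,
\[
\underbrace{\sum_j\Big(1+\frac{\sigma_j^2}{\Delta_j^2}\Big)}_{\text{verifying that point}}
\ +\ \underbrace{\sum_j\Big(\frac{LD}{\Delta_j}\Big)^{2/3}}_{\text{following the iterate}}
\ +\ \underbrace{\vphantom{\sum_j}\frac{\Gamma^2D^2}{\eps^2}}_{\text{one run of SGD}}.
\]
In the two sums, each function is charged as if its own slack were the target accuracy.}}
\end{center}

\section{Conclusion}

The statistical cost of problem~\eqref{eq:problem} is governed by the solution that is easiest to verify, and a first-order switching method attains this cost without knowing that solution. The same method is worst-case optimal up to logarithms at every noise level. It remains open to characterize the cost of each instance when the value noise is much smaller than $\Gamma D$, and to reach these sample bounds with the fewest communication rounds.

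\begin{thebibliography}{99}\small
\bibitem[Asi et al.(2021)]{asi} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. \emph{NeurIPS}, 2021. arXiv:2106.09481.
\bibitem[Boob et al.(2023)]{boob} D. Boob, Q. Deng, and G. Lan. Stochastic first-order methods for convex and nonconvex functional constrained optimization. \emph{Mathematical Programming}, 2023.
\bibitem[Carmon et al.(2021)]{carmon} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. \emph{COLT}, 2021. arXiv:2105.01778.
\bibitem[Christiano et al.(2011)]{christiano} P. Christiano, J. Kelner, A. Madry, D. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. \emph{STOC}, 2011.
\bibitem[Clarkson et al.(2012)]{clarkson} K. Clarkson, E. Hazan, and D. Woodruff. Sublinear optimization for machine learning. \emph{Journal of the ACM}, 2012.
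\bibitem[Degenne and Koolen(2019)]{degenne} R. Degenne and W. Koolen. Pure exploration with multiple correct answers. \emph{NeurIPS}, 2019.
\bibitem[Gangrade et al.(2024)]{gangrade} A. Gangrade, A. Gopalan, V. Saligrama, and C. Scott. Testing the feasibility of linear programs with bandit feedback. arXiv:2406.15648, 2024.
\bibitem[Haghtalab et al.(2022)]{haghtalab} N. Haghtalab, M. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. \emph{NeurIPS}, 2022.
\bibitem[Jiang and Zhang(2026)]{jiang} J. Jiang and M. Zhang. An LP-based approach for bilinear saddle point problem with instance-dependent guarantee and noisy feedback. arXiv:2602.12513, 2026.
\bibitem[Karmarkar et al.(2025)]{karmarkar} I. Karmarkar, L. O'Carroll, and A. Sidford. Solving zero-sum games with fewer matrix-vector products. \emph{FOCS}, 2025.
\bibitem[Kaufmann et al.(2016)]{kaufmann} E. Kaufmann, O. Capp\'e, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 2016.
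\bibitem[Lan and Zhou(2020)]{lan} G. Lan and Z. Zhou. Algorithms for stochastic optimization with function or expectation constraints. \emph{Computational Optimization and Applications}, 2020.
\bibitem[Luo et al.(2026)]{luo} Z. Luo, A. Upadhyay, S. B. Moon, and A. Hashemi. First-order softmax weighted switching gradient method for distributed stochastic minimax optimization with stochastic constraints. arXiv:2603.05774, 2026.
\bibitem[Nguyen et al.(2024)]{nguyen} Q. Nguyen, N. Mehta, and C. Guzm\'an. Beyond minimax rates in group distributionally robust optimization via a novel notion of sparsity. arXiv:2410.00690, 2024.
\bibitem[Polyak(1967)]{polyak} B. Polyak. A general method for solving extremal problems. \emph{Doklady Akademii Nauk SSSR}, 1967.
\bibitem[Servedio(2003)]{servedio} R. Servedio. Smooth boosting and learning with malicious noise. \emph{JMLR}, 2003.
\bibitem[Soma et al.(2022)]{soma} T. Soma, K. Gatmiry, S. Gupta, and S. Jegelka. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.
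\bibitem[Upadhyay et al.(2026)]{upadhyay} A. Upadhyay, S. B. Moon, Z. Luo, and A. Hashemi. Variance reduction for stochastic switching in functionally constrained federated optimization. arXiv:2601.16897, 2026.
\bibitem[Zhang et al.(2019)]{lookahead} M. Zhang, J. Lucas, G. Hinton, and J. Ba. Lookahead optimizer: $k$ steps forward, 1 step back. \emph{NeurIPS}, 2019.
\bibitem[Zhang et al.(2023)]{zhang} L. Zhang, P. Zhao, Z.-H. Zhuang, T. Yang, and Z.-H. Zhou. Stochastic approximation approaches to group distributionally robust optimization. \emph{NeurIPS}, 2023. arXiv:2302.09267.
\end{thebibliography}

\appendix
\section*{Appendices}
\begin{itemize}
\item Appendix~\ref{app:lemmas} collects four lemmas.
\item Appendix~\ref{app:upper} proves Main theorem~\ref{thm:upper}, one layer of the algorithm at a time.
\item Appendix~\ref{app:lower} proves Main theorem~\ref{thm:lower} and Corollary~\ref{cor:instance}.
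\item Appendix~\ref{app:minimax} proves Main theorem~\ref{thm:minimax}.
\item Appendix~\ref{app:limits} shows why the relaxed instance is needed and lists limitations.
\item Appendix~\ref{app:related} covers related work.
\end{itemize}

\section{Lemmas Used in Proofs}\label{app:lemmas}

\begin{lemma}[Median of means]\label{lem:mom}
The mean of a variable with variance at most $\sigma^2$ can be estimated with accuracy $a$ and failure probability $p$ from $\cO((1+\sigma^2/a^2)\ln(2/p))$ samples.
\end{lemma}
\begin{proof}
By Chebyshev's inequality, a mean of $1+\lceil4\sigma^2/a^2\rceil$ samples is accurate with probability at least $3/4$. By Hoeffding's inequality, the median of $k$ such means is inaccurate with probability at most $\exp(-k/8)$.
\end{proof}

\begin{lemma}[Regret and movement of the anchored step]\label{lem:path}
Let $z\in\Theta$, let the directions $u_t$ in \eqref{eq:step} be arbitrary, and put
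\[
\Phi_t=\|w_t-z\|^2+\frac1J\sum_{q=0}^{J-1}\big\|w_{2^q\lfloor t/2^q\rfloor}-z\big\|^2 .
\]
Then $\Phi_0\le2D^2$, and for $1\le t<2^J$,
\begin{equation}\label{eq:regret}
\Phi_t+\frac{Q_t}J\le\Phi_{t-1}+\frac{Q_{t-1}}J-2\eta\langle u_{t-1},w_{t-1}-z\rangle+\eta^2\|u_{t-1}\|^2 .
\end{equation}
Moreover, for all times $0\le t_0<t_1<\dots<t_k\le t<2^J$,
\begin{equation}\label{eq:variation}
\sum_{i=1}^k\|w_{t_i}-w_{t_{i-1}}\|^2\le2JQ_t .
\end{equation}
\end{lemma}
\begin{proof}
The bound on $\Phi_0$ is immediate. Since $w_t$ is a weighted mean, the bias--variance identity gives
\[
(J+|\cD(t)|)\|w_t-z\|^2+\sum_{q\in\cD(t)}\|w_t-w_{t-2^q}\|^2\le J\|\tilde w_t-z\|^2+\sum_{q\in\cD(t)}\|w_{t-2^q}-z\|^2 .
\]
From time $t-1$ to time $t$, the index $2^q\lfloor t/2^q\rfloor$ changes exactly when $q\in\cD(t)$, and it then changes from $t-2^q$ to $t$. Dividing the last display by $J$ therefore gives
\[
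\Phi_t-\Phi_{t-1}+\frac{Q_t-Q_{t-1}}J\le\|\tilde w_t-z\|^2-\|w_{t-1}-z\|^2 .
\]
The projection is nonexpansive, so \eqref{eq:regret} follows.

For \eqref{eq:variation}, split each $[t_{i-1},t_i]$ into its maximal dyadic intervals. There are at most two of each length, and hence at most $2J$ in all. By Cauchy--Schwarz, $\|w_{t_i}-w_{t_{i-1}}\|^2$ is at most $2J$ times the sum of the squared increments over these intervals. Each such squared increment is a term of $Q_t$, and no term is used twice.
\end{proof}

\begin{lemma}[Change of measure; cf.\ Lemma 1 of \citealp{kaufmann}]\label{lem:kl}
Let $P$ be Gaussian, and obtain $\tilde P$ by adding a constant $\theta>0$ to $h_j$, with the same subgradient oracle. Let $\cN_j$ count the calls to $h_j$. Suppose that an algorithm returns an element of some set of outputs with probability at least $15/32$ under $P$ and at most $\delta\le1/16$ under $\tilde P$. Then
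\[
\E_P\,\cN_j\ge\max\Big\{\frac13,\ \frac{7\sigma_j^2}{16\,\theta^2}\ln\frac1\delta\Big\}.
\]
\end{lemma}
\begin{proof}
Runs with $\cN_j=0$ have the same law under both instances. Hence $\Pr_P(\cN_j\ge1)\ge\frac{15}{32}-\delta\ge\frac13$.

By the chain rule, the KL divergence between the laws of the first $k$ calls is at most $\E_P[\cN_j]\,\theta^2/(2\sigma_j^2)$. Apply data processing to the event of returning an output in the given set within $k$ calls. The binary divergence satisfies $\mathrm{kl}(p,\tilde p)\ge p\ln(1/\tilde p)-\ln2$. Letting $k\to\infty$ gives
\[
\E_P[\cN_j]\,\frac{\theta^2}{2\sigma_j^2}\ge\frac{15}{32}\ln\frac1\delta-\ln2\ge\frac7{32}\ln\frac1\delta.\qedhere
\]
\end{proof}

\begin{lemma}[Effect of the relaxation]\label{lem:mu}
We have $V(P')\le(1+\mu)^2V(P)$ and $H(P')\le(1+\mu)^2H(P)$.
\end{lemma}
\begin{proof}
Let $w$ be admissible for $P$. Put $\theta=1/(1+\mu)$ and $y=(1-\theta)w'+\theta w$. Since $F^*+\eps=F'+\eps/\theta$, convexity gives
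\[
f_i(y)\le F'+\eps-\theta\Delta_i(w),\qquad g_i(y)-\eps/2\le\eps-\theta\Delta_{n+i}(w).
\]
So the slacks of $y$ in $P'$ are at least $\theta\Delta_j(w)$. Now use \eqref{eq:scale}.
\end{proof}

\section{Proof for Result of the Upper Bound}\label{app:upper}

\subsection{Guarantee of the Inner Solver}

\begin{lemma}\label{lem:solve}
Suppose that $z\in\Theta$ satisfies $\phi_k(z)\le0$ for all hard tests and $\phi_k(z)\le A$ for all soft tests. Put $\chi=\sum_{k\text{ soft}}\pi_k\max\{\phi_k(z),0\}$. With probability at least $1/2$, \texttt{Solve} returns a point $\bar w$ such that
\[
\phi_k(\bar w)\le\Lambda\ \text{ for every hard }k,\qquad
\sum_{k\text{ soft}:\ \phi_k(\bar w)>\Lambda}\pi_k\le\frac1{64}+12\chi .
\]
Whether or not such a $z$ exists, \texttt{Solve} always makes fewer than $2T$ steps and $\cO\big(T+J^2W\ln(MT)\sum_kK_k\big)$ calls.
\end{lemma}

\begin{proof}
\textbf{Step 1: Count the calls.}
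A step is made only if $U_t<W$ and fewer than $T$ weighted steps have been made. The first condition implies that fewer than $T$ alarm steps have been made. So there are fewer than $2T$ steps, and Lemma~\ref{lem:path} applies. The same condition gives $\sum_kp_k<W$, so line 4(a) is well defined. It also gives $Q_t<2\eta TJW=2JWD^2/\omega$.

Consecutive refreshes of test $k$ occur at points more than $r_k$ apart. By \eqref{eq:variation} and $\ell_k^2\le K_k^3$, their number is at most
\[
1+\frac{4J^2WD^2}{\omega r_k^2}=1+\frac{4096J^2W\ell_k^2}{\omega K_k^2}=\cO(J^2WK_k).
\]
Each refresh costs $\cO(\ln(MT))$ calls, because $\nu_k^2\le K_k\le K_k^2$. There are at most $8\sum_kK_k+M$ polls, and the directions $u_t$ use at most $4T$ calls. This proves the cost bound.

\textbf{Step 2: Bound the effect of one iteration.}
Let $\tau$ be the first $t$ at which line 1 returns or line 2 produces an inaccurate estimate. Write $\E_t$ for expectation given everything up to and including line 2 of iteration $t$. Fix $t<\tau$, and abbreviate $\phi_k=\phi_k(w_t)$.

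Test $k$ is $(\ell_k/D)$-Lipschitz and $\|w_t-w^{(k)}\|\le r_k$. Hence $|\tilde\phi_k-\phi_k|\le K_k/16$, and
\begin{equation}\label{eq:status}
\tilde\phi_k>\tfrac{K_k}8\ \Rightarrow\ \phi_k\ge A+1,\qquad
\tilde\phi_k<-\tfrac{K_k}8\ \Rightarrow\ \phi_k\le0,\qquad
k\in\cA_t\ \Rightarrow\ |\phi_k|\le\tfrac{K_k}4 .
\end{equation}

\emph{2.1: The weights.}
Consider a poll of $k\in\cA_t$, and let $\zeta=(\hat\phi_k-\phi_k)/K_k$. By \eqref{eq:status}, clipping changes $\hat\phi_k/K_k$ by at most $\max\{|\zeta|-\frac14,0\}\le\zeta^2$. Clipping never increases the absolute value. Therefore
\begin{equation}\label{eq:clip}
\Big|\E_t\xi-\frac{\phi_k}{K_k}\Big|\le\frac{\nu_k^2}{K_k^2},\qquad \E_t\xi^2\le\frac{\phi_k^2+\nu_k^2}{K_k^2}.
\end{equation}
Let $p_k^+$ be the weight after iteration $t$, and put
\[
S_t=\sum_{k\in\cA_t}p_k\Big(1+\frac{2\phi_k}{K_k}\Big)\phi_k .
\]
We have $1/(1-\xi)\le1+\xi+2\xi^2$ for $|\xi|\le\frac12$, and a poll has probability $K_k/T$. Thus
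\begin{equation}\label{eq:dual}
\E_t\sum_k(p_k^+-p_k)\le\frac1T\sum_{k\in\cA_t}p_k\Big(\phi_k+\frac{2\phi_k^2}{K_k}+\frac{3\nu_k^2}{K_k}\Big)\le\frac{S_t+\omega}T .
\end{equation}
The last inequality uses $\sum_kp_k<W$ and $3\nu_k^2/K_k\le\omega/W$.

\emph{2.2: The direction.}
In a weighted step the two calls are independent, so $\E_tu_t=\sum_{k\in\cA_t}p_k(1+2\phi_k/K_k)\nabla\phi_k(w_t)$. Each factor $1+2\phi_k/K_k$ lies in $[\frac12,\frac32]$. Convexity gives $\langle\nabla\phi_k(w_t),w_t-z\rangle\ge\phi_k-\phi_k(z)$. Since $p_k<\pi_k$ on $\cA_t$,
\begin{equation}\label{eq:primal}
\langle\E_tu_t,w_t-z\rangle\ge S_t-\tfrac32\chi .
\end{equation}
In an alarm step, \eqref{eq:status} and $\phi_k(z)\le A$ give
\begin{equation}\label{eq:alarm}
\langle\E_tu_t,w_t-z\rangle\ge W .
\end{equation}
For $k\in\cA_t$ we have $\E_t(1+2\hat\phi_k/K_k)^2\le\frac94+4\nu_k^2/K_k^2\le3$. For every $k$ we have $\E_t\|\hat\nabla\phi_k\|^2\le\gamma^2/D^2$. So in both kinds of step,
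\begin{equation}\label{eq:second}
\frac\eta{2T}\E_t\|u_t\|^2\le\frac{3W^2\gamma^2}{2\omega T^2}\le\frac\omega{2T}.
\end{equation}

\textbf{Step 3: Bound the joint potential.}
Let $Z_t=U_t+\Phi_t/(2\eta T)$. Then $Z_t\ge U_t\ge0$ and $Z_0\le2\omega$. By \eqref{eq:regret},
\[
Z_{t+1}-Z_t\le\sum_k(p_k^+-p_k)+\frac WT\mathbf 1\{\text{alarm step}\}-\frac1T\langle u_t,w_t-z\rangle+\frac\eta{2T}\|u_t\|^2 .
\]
In an alarm step, \eqref{eq:alarm} and \eqref{eq:second} bound the expected increase by $\omega/(2T)$. In a weighted step, $S_t$ cancels between \eqref{eq:dual} and \eqref{eq:primal}, and the expected increase is at most $(\omega+\frac32\chi)/T+\omega/(2T)$. There are at most $T$ weighted steps and at most $2T$ steps in all. Hence $\E Z_\tau\le4\omega+\frac32\chi$. By Markov's inequality and $\chi\le A$, with probability at least $7/8$,
\begin{equation}\label{eq:Z}
U_\tau\le Z_\tau\le32\omega+12\chi=\tfrac1{64}+12\chi<W .
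\end{equation}

\textbf{Step 4: Pass from weights to function values.}
Let $p_{k,t}$ be the weight at the start of iteration $t$, and define
\[
Y_{k,t}=\frac{\omega}{Mp_{k,t}}\exp\Big(\frac1T\sum_{t'<t:\ k\in\cA_{t'}}\big(\phi_k(w_{t'})-1\big)\Big).
\]
If $t<\tau$ and $k\in\cA_t$, then \eqref{eq:clip} and $\nu_k^2\le K_k$ give
\[
\E_t\frac{p_{k,t}}{p_{k,t+1}}=1-\frac{K_k}T\E_t\xi\le1-\frac{\phi_k(w_t)-1}T\le\exp\Big(-\frac{\phi_k(w_t)-1}T\Big).
\]
If $k\notin\cA_t$, then $Y_{k,t}$ does not change. So $Y_{k,\min\{t,\tau\}}$ is a nonnegative supermartingale that starts at $1$. By Markov's inequality and a union bound, with probability at least $7/8$ we have $Y_{k,\tau}\le8M$ for all $k$. If \eqref{eq:Z} also holds, then $p_{k,\tau}<W$, and
\begin{equation}\label{eq:avg}
\frac1T\sum_{t<\tau:\ k\in\cA_t}\phi_k(w_t)\le1+\ln\frac{8M^2W}\omega\le18+2\ln M+\ln\Lambda\le\Lambda .
\end{equation}
Here we used $8W/\omega\le2^{24}\Lambda$ and $\ln\Lambda\le\Lambda/2$.

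\textbf{Step 5: Establish the final bounds.}
There are at most $2MT$ estimates, so all are accurate with probability at least $7/8$. The expected number of polls is at most $\sum_kK_k$, so the poll limit is respected with probability at least $7/8$. These two events and those of Steps 3 and 4 hold together with probability at least $1/2$. In that case the solver returns a point $\bar w$ at time $\tau$.

A weight that reaches its cap never changes again. So if $p_{k,\tau}<\pi_k$, then test $k$ was below its cap throughout. In any weighted step with $k\notin\cA_t$, we then had $\tilde\phi_k<-K_k/8$, and hence $\phi_k(w_t)\le0$. Convexity and \eqref{eq:avg} now give $\phi_k(\bar w)\le\Lambda$. This covers all hard tests. The caps of the remaining tests sum to at most $\sum_kp_{k,\tau}\le U_\tau$, which \eqref{eq:Z} bounds as claimed.
\end{proof}

\subsection{Contraction of the Verification Cost}

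Let $\kappa=192\cdot289\,A$, so that $\kappa=\cO(\ln 2n)$.

\begin{lemma}\label{lem:move}
With $\delta_1$ as in Algorithm~\ref{alg:main}, \texttt{Move} always makes $\tO(N+C(\tilde s)+\Gamma^2D^2/\eps^2)$ calls, of which $\tO(\Xi^2)$ use the subgradient. Suppose that its input state is valid, and that any $y$ and $s^\circ$ below are fixed before it starts. Then with probability at least $1-\delta_1$:
\begin{enumerate}[label=(\roman*)]
\item If it succeeds, the new state is valid and $C(s^+)\le16\,C(s)$.
\item If $y\in\Theta$ and $s^\circ\ge0$ satisfy $h(y)\le b(v'-\eps_0,e'-\eps_0)-s^\circ$, then it succeeds.
\item If moreover $s^\circ>0$, then $C(s^+)\le\frac12C(s)+\kappa\,C(s^\circ)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The scale factors are $8\Lambda/\tilde s_j\le8\Lambda/\eps_0$. Therefore $\sum_kK_k=\tO(N+C(\tilde s))$, $\gamma=\tO(\Gamma D/\eps)$ and $T=\tO(\Xi^2)$. The cost bounds follow from Lemmas~\ref{lem:mom} and~\ref{lem:solve}.

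With probability at least $1-\delta_1/2$, all the estimates $\tilde h_j$ are accurate. Then every returned $\bar w$ satisfies
\begin{equation}\label{eq:splus}
\bar b_j-h_j(\bar w)-\tilde s_j/8\le s_j^+\le\bar b_j-h_j(\bar w).
\end{equation}
So every kept state is valid. It has $s^+\ge s/4$, and (i) follows from \eqref{eq:scale}.

For (ii), take $z=(w+y)/2$. By convexity, $h_j(z)\le\bar b_j-\tilde s_j/2-s_j^\circ/2$. Thus every hard test is nonpositive at $z$. The $j$-th soft test is at most $8\Lambda\big(\frac{17}2-\frac{s_j^\circ}{2\tilde s_j}\big)\le A$ at $z$. So Lemma~\ref{lem:solve} applies, and with probability at least $1-\delta_1/2$ one of the $R_1$ runs meets its conclusion. For that run, the hard tests give $h_j(\bar w)\le\bar b_j-\frac38\tilde s_j$. By \eqref{eq:splus}, $s^+\ge\tilde s/4$, so this run is kept.

For (iii), the $j$-th soft test can be positive at $z$ only if $s_j^\circ<17\tilde s_j$. In that case $c_j(\tilde s_j)\le289\,c_j(s_j^\circ)$. Hence
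\[
\chi\le289A\,C(s^\circ)/C(\tilde s).
\]
Consider the same run. If the $j$-th soft test is at most $\Lambda$ at $\bar w$, then \eqref{eq:splus} gives $s_j^+\ge8\tilde s_j$, so $c_j(s_j^+)\le c_j(\tilde s_j)/4$. For the other $j$ we still have $c_j(s_j^+)\le16\,c_j(\tilde s_j)$, and their caps sum to at most $\frac1{64}+12\chi$. Therefore
\[
C(s^+)\le\frac14C(\tilde s)+16\Big(\frac1{64}+12\chi\Big)C(\tilde s)\le\frac12C(s)+\kappa\,C(s^\circ).
\]
The state that \texttt{Move} selects costs no more than this one.
\end{proof}

\subsection{Proof for Main Theorem~\ref{thm:upper}}

\begin{proof}
\textbf{Step 1: Facts that hold on every instance.}
Each successful move in line 2 halves $e-5\eps/8$. So $e\le3\eps/4$ after these moves, and line 2 does raise $e$.

Each pass through line 3 either halves the gap $v-\underline v$ or replaces it by $\frac34(v-\underline v)+3\eps_0\le\frac{27}{32}(v-\underline v)$. The initial gap is $4\varrho$. So there are at most $\lceil6\ln(4\varrho/\eps)\rceil$ passes, and a run makes at most $I$ moves.

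Since $\tilde s_j\ge\eps_0$, Lemma~\ref{lem:move} shows that a run always makes $\tO(N\Xi^2)$ calls, of which $\tO(\Xi^2)$ use the subgradient. This gives the claim about subgradients.

With probability at least $1-\delta/4$, all estimates in line 4 are accurate. Any returned pair then satisfies $h(w)\le b(v,3\eps/4)$. This proves part (b) of correctness. From now on, $P$ is feasible.

\textbf{Step 2: Choose a comparison point.}
Let $w^\circ$ be admissible for $P'$, with slacks $\Delta'$ in $P'$ that satisfy $C(\Delta')\le2H(P')$. Put $y=\frac{31}{32}w'+\frac1{32}w^\circ$ and $s^\circ=\Delta'/32$. By convexity and \eqref{eq:scale},
\[
h(y)\le b(F'+\eps_0,\ \eps/2+\eps_0)-s^\circ,\qquad C(s^\circ)\le2048\,H(P').
\]
Let $B=2N+8192\kappa H(P')$. Call a target $(v',e')$ \emph{safe} if $v'\ge F'+2\eps_0$ and $e'\ge9\eps/16$. On the event of Lemma~\ref{lem:move}, a move from a valid state toward a safe target succeeds, and
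\begin{equation}\label{eq:contract}
C(s^+)\le\tfrac12C(s)+\tfrac14B .
\end{equation}

\textbf{Step 3: Analyze one run.}
Apply Lemma~\ref{lem:move} to each move, conditionally on the past. In lines 2 and 3(c), use the pair $(y,s^\circ)$ of Step 2. In line 3(a), use $(w^*,0)$ if $F^*\le v_{\rm mid}$, and otherwise use only part (i). By a union bound, these events hold and the estimates in line 1 are accurate, except with probability $(I+1)\delta_1=1/(16\Xi^2)$. On this event, we show that whenever the condition of line 3 is checked,
\begin{equation}\label{eq:inv}
\text{the state is valid},\qquad \underline v\le F^*,\qquad v\ge F'+2\eps_0,\qquad e=3\eps/4,\qquad C(s)\le B .
\end{equation}

\emph{3.1: Initialization.}
In line 1 we have $|\tilde F-F(w)|\le\varrho$ and $G(w)\le G(w^*)+LD\le\varrho$, so the state is valid. The function $F$ varies by at most $LD$ on $\Theta$. Hence $\underline v\le F(w)-\varrho\le F^*$ and $v\ge F(w)+\varrho\ge F'+\eps$. Also $C(s)\le2N\le B$. The target in line 2 is safe, so \eqref{eq:contract} keeps $C(s)\le B$. Thus \eqref{eq:inv} holds after line 2.

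\emph{3.2: A failed move in line 3(a).}
By Lemma~\ref{lem:move}(ii), failure implies $F^*>v_{\rm mid}$. So setting $\underline v=v_{\rm mid}$ preserves \eqref{eq:inv}.

\emph{3.3: A successful move in line 3(a).}
The new state is valid, and its cost is at most $16B$. Its thresholds are $\bar v=v^+-\frac52\eps_0$ and $\bar e=\frac{25}{64}\eps\le\eps/2$. Its point is therefore feasible for $P'$, which gives $F'\le\bar v\le v^+-2\eps_0$. So the target $(v^+,3\eps/4)$ is safe. Five applications of \eqref{eq:contract} bring the cost to at most $16B/32+B/2=B$. This restores \eqref{eq:inv}.

\emph{3.4: Outcome and cost.}
The run therefore ends in a valid state with $v\le\underline v+\eps\le F^*+\eps$ and $C(s)\le B$. Call a run with such a final state \emph{good}. On the event above, every move starts with $C(\tilde s)\le C(s)\le16B$, so the run makes $\tO(B+\Gamma^2D^2/\eps^2)$ calls. By Step 1, the complementary event adds only $\tO(N)$ to the expected cost.

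\textbf{Step 4: Amplify the confidence.}
Each run is good with probability at least $15/16$. By Hoeffding's inequality, at most $R/8$ runs are not good, except with probability $\exp(-R/128)\le\delta/4$. Suppose this holds.

Each of the two marked sets then contains a good run. Hence every unmarked run has $v\le F^*+\eps$ and $C(s)\le B$. At least $R/2$ runs are unmarked, so at least three quarters of them are good. A good run passes the check when the estimates are accurate. So each attempt in line 4 succeeds with probability at least $1/2$. Together with Step 1, this shows that an $\eps$-solution is returned with probability at least $1-\delta/4-\delta/4-2^{-R}\ge1-\delta$.

On the same event, line 4 makes at most two attempts in expectation. Each costs $\cO(B\ln(RN/\delta))$ calls. On the complementary event, it makes at most $R$ attempts. Each costs $\cO(N\Xi^2\ln(RN/\delta))$ calls, because every state has $s_j\ge\eps_0/4$. Since
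\[
R\exp(-R/128)\le256\exp(-R/256)\le64/\Xi^2,
\]
this adds $\cO(N\ln(RN/\delta))$ to the expectation. Adding the cost of the $R=\tO(\ln\frac1\delta)$ runs, and using $B=\tO(n+H(P'))$, completes the proof.
\end{proof}

\section{Proof for Result of the Instance Lower Bound}\label{app:lower}

\begin{proof}[Proof for Main theorem~\ref{thm:lower}]
The algorithm may randomize among many solutions. We compare its cost with the slacks of its \emph{average} output.

Let $(\hat w,\hat v)$ be the output, and let $\mathcal E$ be the event that it is an $\eps$-solution of $P$. All slacks below refer to $P$, and they are nonnegative on $\mathcal E$. Put
\[
\bar w=\E_P[\hat w\mid\mathcal E],\qquad \bar\Delta_j=\E_P[\Delta_j(\hat w)\mid\mathcal E].
\]
Then $\bar w\in\Theta$. Since $\Delta_j$ is concave, $\Delta_j(\bar w)\ge\bar\Delta_j$.

Fix $j$ and $\theta>2\bar\Delta_j$, and let $\mathcal E_j=\mathcal E\cap\{\Delta_j(\hat w)<\theta\}$. By Markov's inequality, $\Pr_P(\mathcal E_j)\ge(1-\delta)/2\ge15/32$. Now add $\theta$ to $h_j$. If $j\le n$, every output in $\mathcal E_j$ has $h_j(\hat w)+\theta>F^*+\eps\ge\hat v$. If $j>n$, every such output has $h_j(\hat w)+\theta>\eps$. By part (b) of correctness, $\mathcal E_j$ has probability at most $\delta$ in the shifted instance. Applying Lemma~\ref{lem:kl} and letting $\theta\downarrow2\bar\Delta_j$ gives
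\[
\E_P\,\cN_j\ge\max\Big\{\frac13,\ \frac{7\sigma_j^2}{64\bar\Delta_j^2}\ln\frac1\delta\Big\}.
\]
If some $\bar\Delta_j=0$, the expected cost is infinite. Otherwise $\bar w$ is admissible, and $\sum_j\sigma_j^2/\bar\Delta_j^2\ge\sum_j\sigma_j^2/\Delta_j(\bar w)^2\ge V(P)$. Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:instance}]
We have $(LD/s)^{2/3}\le1+(LD/s)^2=\cO(1+\sigma_j^2/s^2)$. Hence $H(P')=\cO(n+V(P'))$. Every $w$ either violates a constraint of $P'$ or has $F(w)\ge F'$. So one of its slacks in $P'$ is at most $\eps$. This gives $V(P')\ge\min_j\sigma_j^2/\eps^2=\Omega(\Gamma^2D^2/\eps^2)$. Now apply Main theorem~\ref{thm:upper}, Lemma~\ref{lem:mu} and Main theorem~\ref{thm:lower}.
\end{proof}

\section{Proof for Result of the Worst-Case Complexity}\label{app:minimax}

\begin{proof}[Proof for Main theorem~\ref{thm:minimax}]
All slacks of $w'$ in $P'$ are at least $\eps$. So $H(P')\le2n[\sigma^2/\eps^2+(LD/\eps)^{2/3}]$, and Main theorem~\ref{thm:upper} gives the upper bound. For the lower bound, it suffices to treat each term separately. We use unconstrained instances, and assume only that the output $\hat w$ is $\eps$-optimal with probability at least $15/16$.

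\textbf{Step 1: Value noise.}
Suppose $\sigma>0$. Take the Gaussian instance on $\Theta=[0,D]$ with $f_1(w)=Lw$ and $f_i(w)=-Lw$ for $i\ge2$. Its $\eps$-optimal points satisfy $w\le\eps/L$. Adding $6\eps$ to one $f_i$ with $i\ge2$ makes the optimal value $3\eps$, and then $\eps$-optimal points satisfy $w\ge2\eps/L$. Lemma~\ref{lem:kl} gives $\E\,\cN_i=\Omega(\sigma^2/\eps^2)$ for every $i\ge2$ on the original instance.

\textbf{Step 2: Exact oracles.}
Theorem 3 of \citet{carmon}, in the nonsmooth case, states the following. For every randomized algorithm with exact value and subgradient queries, there are $n$ convex $L$-Lipschitz functions on a high-dimensional ball of diameter $D$ such that, with probability at least $1/2$, none of the first $\Omega(n(LD/\eps)^{2/3}+(LD/\eps)^2)$ query points is $\eps$-optimal for their maximum. Counting the output as a last query gives the same lower bound on $\E\,\cN$.

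\textbf{Step 3: Subgradient noise.}
By Step 2, we may assume $\sigma_g\ge L$. Let $\Theta$ be the ball of radius $D/2$ about the origin. Let $z$ be uniform on the unit sphere, let $a=4\eps/D$, and let $f_i(w)=a\langle z,w\rangle$ for all $i$. A point is $\eps$-optimal exactly when $\langle z,w\rangle\le-D/4$. Values are exact. The subgradient oracle returns $az/p$ with probability $p=a^2/\sigma_g^2$, and zero otherwise. Its variance is at most $\sigma_g^2$.

Put $k=\lfloor1/(4p)\rfloor$, which is positive for $c\le1/8$. Suppose that $\E\,\cN\le k/4$ for every $z$. Then, with probability at least $1/2$, the algorithm stops within $k$ calls and sees only zero subgradients. On that event it agrees with a simulated run that receives only zero subgradients and is cut off after $k$ calls.

The simulated run sees at most $k$ linear measurements of $z$. Apply Gram--Schmidt to its queries and its output $\hat w$. Given the earlier measurements, the unobserved part of $z$ is rotation invariant in a space of dimension at least $d-k$. So the coordinate of $z$ along each new basis vector has second moment at most $1/(d-k)$. Therefore
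\[
\E\langle z,\hat w\rangle^2\le\frac{D^2}4\cdot\frac{k+1}{d-k}.
\]
For large $d$, Markov's inequality shows that the simulated run succeeds with probability at most $1/4$. The algorithm then succeeds with probability at most $3/4$, a contradiction. Hence $\E\,\cN>k/4=\Omega(\sigma_g^2D^2/\eps^2)$ for some $z$.
\end{proof}

\section{Discussion on the Relaxation and Other Limitations}\label{app:limits}

\begin{proposition}[The relaxation cannot be dropped]\label{prop:relax}
Let $L=D=\sigma_j=\sigma_g=1$, $n\ge2$ and $\eps\le1$. For every $\delta$-correct algorithm, there is a feasible Gaussian instance $P$ with $H(P)=\cO(n+\eps^{-2})$ on which $\E\,\cN=\Omega(n/\eps^2)$.
\end{proposition}
\begin{proof}
For $a\in[0,1]$, define $P_a$ on $\Theta=[0,1]$ by
\[
f_1(w)=w,\qquad g_1(w)=a(1-w),\qquad f_i(w)=-1,\qquad g_i(w)=-w\qquad(i\ge2),
\]
with independent standard Gaussian noise on values and subgradients.

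If $a>0$, the only feasible point is $w=1$. Two of its slacks equal $\eps$ and the others exceed $1$, so $H(P_a)=\cO(n+\eps^{-2})$. If $a=0$, then $F^*=0$ and admissible points have $w<\eps$. All their constraint slacks are at most $2\eps$, so $V(P_0)\ge n/(4\eps^2)$. By Main theorem~\ref{thm:lower}, $\E_{P_0}\cN=\Omega(n/\eps^2)$.

For each $k$, the law of the first $k$ calls under $P_a$ converges in total variation to their law under $P_0$ as $a\downarrow0$. Hence $\liminf_{a\downarrow0}\E_{P_a}\cN\ge\E_{P_0}\min\{\cN,k\}$. Let $k\to\infty$, and take $a$ small.
\end{proof}

The results have further limitations. The terms $(LD/\Delta_j)^{2/3}$ and $\Gamma^2D^2/\eps^2$ are shown to be necessary only in the worst case. Main theorem~\ref{thm:lower} uses the requirement that the algorithm vouch for its output, including the value $v$. The server must identify the clients and store a weight and a reference point for each test. We have not optimized the logarithmic factors, the constants or the number of rounds, and we report no experiments.

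\section{Related Work}\label{app:related}

\textbf{Stochastic Constraints.}
Switching between objective and constraint steps goes back to \citet{polyak}. \citet{lan} treat expectation constraints, and \citet{luo} introduce the federated problem studied here. For objectives and constraints averaged over clients, \citet{upadhyay} use variance reduction to obtain $\tO(\eps^{-3})$ calls and a vanishing participation error, under a regularity condition on same-sample differences. The primal-dual method of \citet{boob} takes $\cO(\eps^{-2})$ iterations. It queries all constraints in every iteration, and its bounds depend on the optimal multipliers. None of these guarantees adapts to the slacks of individual functions.

\textbf{Minimax Optimization.}
The worst-case rate for group DRO is due to \citet{soma}, \citet{haghtalab} and \citet{zhang}. The rate for exact oracles is due to \citet{carmon} and \citet{asi}. The work closest to Main theorem~\ref{thm:upper} is that of \citet{nguyen}. In addition to the bounds in Table~\ref{tab}, they adapt to an unknown gap and give an adaptive dimension-free bound at high precision. Their sparsity condition must hold on all of $\Theta$, and their lower bound is a worst case over sparse instances. Instance-dependent guarantees are also known for testing linear feasibility \citep{gangrade} and for bilinear games with noisy feedback \citep{jiang}.

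\textbf{Origins of the Techniques.}
\citet{clarkson} pair gradient descent with multiplicative weights on clipped noisy estimates. The factor $1+2\hat\phi_k/K_k$ is an augmented Lagrangian term. Alarm steps combine Polyak's switching with width reduction \citep{christiano}. Ignoring functions that are currently far below their threshold follows \citet{nguyen}, and capped weights come from smooth boosting \citep{servedio}. Reusing function values inside a ball is the idea of \citet{carmon}. Counting large moves through telescoping squared distances appears in \citet{karmarkar}. The step \eqref{eq:step} applies Lookahead-style averaging \citep{lookahead} at all dyadic scales. Finally, \citet{degenne} show for finitely many answers that, as $\delta\to0$, the cost of pure exploration is that of the easiest correct answer. In our setting, convexity yields a lower bound of this kind at fixed $\delta$ and for a continuum of answers.

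\end{document}
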